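# How Far from Euclidean Can a Norm Be if Random Projections Preserve Its Margins?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $m$ examples have margin ratio $\gamma$ in the Euclidean norm, a random projection to $O(\gamma^{-2}\ln m)$ dimensions keeps them linearly separable. The projection is drawn before the data arrive, so it can be used for online learning. We ask how far a norm can be from Euclidean and still admit such projections.

There are two sharp answers. If the dimension need only be logarithmic in $m$, the largest possible Euclidean distortion of an $n$-dimensional subspace is $2^{\Theta(\log^* n)}$. If the full rate $\gamma^{-2}\ln m$ is required, it is $2^{\Theta(\alpha(n))}$, where $\alpha$ is the inverse Ackermann function. Our method also improves the bound of Johnson and Naor for spaces satisfying the Johnson–Lindenstrauss lemma, from $2^{2^{O(\log^* n)}}$ to $2^{O(\log^* n)}$.

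## 1 Introduction

Large margin classification tolerates drastic dimensionality reduction. By the Johnson–Lindenstrauss lemma [2], a well separated sample stays separable after a random projection [3,4]; see [5] for general convex classes. Gilad-Bachrach [1] used this to build a wrapper for online learning, which projects each example and passes it to the *Bayes Point Machine* (BPM). He points out that the method relies on Euclidean geometry and may fail for norms such as $\ell_1$. We determine how much Euclidean geometry the projection step needs.

The closest earlier work concerns distances. Linear maps into logarithmic dimension cannot preserve distances in $L_p$ for $p\ne2$ [6,7]. Johnson and Naor [8] studied spaces in which any $m$ points can be mapped linearly, with constant distortion, into an $O(\ln m)$-dimensional subspace of the same space. They proved that $n$-dimensional subspaces then have Euclidean distortion at most $2^{2^{O(\log^* n)}}$, and gave an example with distortion $2^{\Omega(\alpha(n))}$. For arbitrary target spaces their upper bound is $O(\ln n)$. Their maps depend on the points, so an online wrapper cannot use them. Upper bounds of inverse Ackermann type are known for weak Hilbert spaces with an unconditional basis [9]. Andoni, Krauthgamer and Razenshteyn [10] characterized the norms with constant size distance sketches, a much larger class that includes $\ell_1$.

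We require only that separability survive, but the map must be drawn without seeing the data. We prove two upper bounds on the distortion, with no assumption on the structure of the space, and construct a matching norm for each.

## 2 Random Projections in Normed Spaces

Let $X$ be a real normed space. We extend the margin ratio of [1] in the obvious way.

**Definition 1.** *A sample $(x_j,y_j)_{j\le m}$, with $x_j\in X\setminus\{0\}$ and $y_j=\pm1$, has **margin ratio** at least $\gamma$ if some functional $w$ with $\|w\|\le1$ satisfies $y_jw(x_j)\ge\gamma\|x_j\|$ for all $j$. A linear map $P$ into $\mathbb R^d$ **keeps it separable** if some $u$ satisfies $y_j\,u\cdot Px_j>0$ for all $j$.*

We may normalize a sample by replacing $x_j$ with $y_jx_j/\|x_j\|$. Every point of its convex hull then has norm at least $\gamma$, and $P$ keeps it separable exactly when $P$ vanishes nowhere on the hull.

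**Definition 2.** *$d_X(m,\gamma)$ is the least $d$ such that every finite dimensional subspace $E\subseteq X$ has a random linear map $P:E\to\mathbb R^d$ with the following property. Each sample of at most $m$ points of $E$ with margin ratio at least $\gamma$ is kept separable with probability at least $9/10$.*

Let $\Delta_X(n)$ be the least $\Delta$ such that every subspace of dimension at most $n$ carries a Euclidean norm lying between $\|\cdot\|$ and $\Delta\|\cdot\|$. Define
$$A_1(s)=2^s,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(s+1)=A_k(A_{k+1}(s)).$$
Put $\alpha_k(x)=\min\{s\ge1:A_k(s)\ge x\}$, $\log^*=\alpha_2$, and $\alpha(n)=\min\{k:A_k(3)\ge n\}$.

Throughout, $m\ge2$ and $0<\gamma\le1$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $K$ when a hypothesis involves $K$, and are otherwise absolute.

**Theorem 1.** *(a) If $d_X(m,1/3)\le K\ln m$ for all $m$, then $\Delta_X(n)\le C^{\log^*n}$.*

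*(b) There is an Orlicz sequence space with $d_X(m,\gamma)\le C\gamma^{-2}2^{\log^*(1/\gamma)}\ln m$ for all $m,\gamma$, and $\Delta_X(n)\ge c\,2^{(\log^*n)/2}$.*

**Theorem 2.** *(a) If $d_X(m,\gamma)\le K\gamma^{-2}\ln m$ for all $m,\gamma$, then $\Delta_X(n)\le C^{\alpha(n)}$.*

*(b) There is a space with $d_X(m,\gamma)\le C\gamma^{-2}\ln m$ for all $m,\gamma$, and $\Delta_X(n)\ge c\,2^{\alpha(n)/3}$.*

The third theorem concerns maps that may depend on the data. The *rank* of a seminorm is the codimension of its kernel.

**Theorem 3.** *Suppose that for every finite $S\subset X$ with $|S|\ge2$ there is a seminorm $|\cdot|$ on its span, of rank at most $K\ln|S|$, with $\|x\|/K\le|x|\le\|x\|$ on $S$. Then $\Delta_X(n)\le C^{\log^*n}$. The space of theorem 1(b) satisfies this hypothesis.*

Every space with the property studied in [8] satisfies the hypothesis too.

## 3 Two Norms that Can Be Wrapped

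Both spaces consist of finitely supported sequences. All lemmas are proved in Appendix A.

### 3.1 An Orlicz norm

Let $t_l=A_2(l)$. Put $v_0=v_1=1$, and $v_i=2^l/(t_{l+1}-t_l)$ for $t_l<i\le t_{l+1}$. Let $V_i=v_0+\dots+v_i$. The $v_i$ are non-increasing and $V_{t_l}=2^l+1$. Hence
$$c2^{\log^*i}\le V_i\le C2^{\log^*i},\qquad 2^{-i}\le v_i\le \frac{V_i}{i+1},\qquad V_{i+q}\le V_i+V_q. \tag{1}$$

Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. The unit ball of our norm is
$$\Big\{x:\sum_kM(x_k)\le1\Big\},\qquad M(t)=\sum_{i\ge0}v_i4^{-i}h(2^it).$$
For $0<|t|\le1$ let $j(t)=\lfloor\log_2(1/|t|)\rfloor$. The terms of $M(t)$ with $i\le j(t)$ sum to $t^2V_{j(t)}$, and the others to at most $4t^2$. A unit vector has all $|x_k|\le1$, and therefore
$$1/5\le\sum_kx_k^2V_{j(x_k)}\le1 . \tag{2}$$

Algorithm 1 defines the projection. It combines the representation of Orlicz norms by independent variables [11] with duplication followed by hashing [12]. Fixing the number of copies at low levels, and skipping the middle levels, makes large deviations exponentially unlikely.

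> **Algorithm 1** Projection to dimension $d\ge2$
>
> 1. Let $\lambda_i=dv_i4^{-i}$. Call level $i$ *low* if $8^i\le d$ and *high* if $i>4^d$. Skip all other levels.
> 2. For each coordinate $k$, create $\lceil\lambda_i\rceil$ copies at each low level $i$, and one copy with probability $\lambda_i$ at each high level $i$.
> 3. Give each copy a uniform sign and a uniform row in $\{1,\dots,d\}$. All choices are independent.
> 4. To compute $Px$, let each level $i$ copy of coordinate $k$ add the value $2^ix_k$, times its sign, to its row.

Almost surely each coordinate has finitely many copies.

**Lemma 1.** *Let $\|x\|=1$, let $q\ge0$ be an integer and let $1\le\kappa\le d$.*

*(a) Except with probability $Ce^{-cd}$, we have $c_0d\le\|Px\|_1\le16d$, where $c_0\in(0,1)$ is absolute.*

*(b) Except with probability $Ce^{-cd}+e^{-\kappa/2}$, we have $Px=y'+y''$ with*
$$\|y'\|_1\le4d2^{-q}+6\sqrt{\kappa dV_q},\qquad\|y''\|_2\le6\sqrt{dV_q}.$$

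This yields a mistake bound for BPM on the projected data.

**Theorem 4.** *Fix a sequence of $m$ examples with margin ratio $\gamma$ in this norm. Let $0<\delta<1$ and $d\ge C\gamma^{-2}2^{\log^*(1/\gamma)}\ln(m/\delta)$. With probability $1-\delta$, $P$ keeps the sequence separable and BPM makes $O(d\ln(2/\gamma))$ mistakes on its image.*

*Proof.* Normalize the sample. Let $\eta=c_0\gamma/8$, let $q$ be least with $4\cdot2^{-q}\le\eta$, and put $s=\lceil36V_q/\eta^2\rceil$ and $\kappa=2\ln(4m/\delta)$. By (1), $d$ is at least a large multiple of $s\kappa$. By lemma 1 and a union bound, with probability $1-\delta$:

- every $Px_j$ has $\|Px_j\|_1\le16d$ and equals $y_j'+y_j''$, with $\|y'_j\|_1\le2\eta d$ and $\|y_j''\|_2\le\eta\sqrt{ds}$;
- each of the at most $m^s$ averages $\bar z$ of $s$ sample points has $\|P\bar z\|_1\ge8\eta d$.

Let $z$ be a convex combination of the $x_j$, and draw $s$ indices independently according to its weights. By a variance computation, some outcome puts the average of the $y_j''$ within Euclidean distance $\eta\sqrt d$ of its mean. The corresponding $\bar z$ has $\|Pz-P\bar z\|_1\le5\eta d$. Thus $\|Pz\|_1\ge3\eta d$ on the whole hull.

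By duality, some $u\in[-1,1]^d$ has $u\cdot Px_j\ge3\eta d$ for all $j$. The cube of side $\eta/3$ centered at $u$ consists of consistent classifiers. It lies in the Euclidean ball of radius $2\sqrt d$, whose volume is at most $C^d$. So the version space keeps a $(c\gamma)^d$ fraction of its volume. Each mistake of BPM multiplies this volume by at most $1-1/e$, by Grünbaum's inequality as used in [1]. □

*Proof.* (of theorem 1(b)) Theorem 4 bounds $d_X$. By (1) and (2), $\|\sum_{k\le n}\pm e_k\|^2\ge cn2^{\log^*n}$ for all signs. In a Euclidean norm, the average over signs of this square is the sum of the squared norms of the $e_k$. Hence $\Delta_X(n)^2\ge c2^{\log^*n}$. □

### 3.2 A norm on a forest

Build an infinite sequence of trees, where all leaves of the $L$'th tree have depth $L$. Create and number the nodes $5,6,7,\dots$ in depth-first order. If node $t$ is not a leaf, give it $n_t=2^{2^t}$ children. Define $p_t$ by $1/p_t=1/2+2^{-t}$, so that $n_t^{1/p_t-1/2}=2$.

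Coordinates are indexed by the leaves. The value of leaf $t$ is $|x_t|$. The value of an internal node $t$ is the $\ell_{p_t}$ norm of the values of its children. Finally, $\|x\|$ is the $\ell_2$ norm of the values of the roots.

**Lemma 2.** *This space has $\Delta_X(n)\ge c2^{\alpha(n)/3}$. For $d\ge5$, the span of any finitely many leaves numbered above $d$ has a linear map $J$ into $L_{p_{d+1}}$ with $\|x\|/3\le\|Jx\|\le2\|x\|$.*

The projection keeps the first few coordinates and projects the others, an idea taken from [8,13]. It uses stable projections [14]. Let $\theta_p$ have characteristic function $e^{-|s|^p}$. Recall that every finite dimensional subspace of $L_p$, $1\le p\le2$, carries a random linear functional whose value at $f$ is distributed as $\|f\|_p\theta_p$ [15].

*Proof.* (of theorem 2(b)) Let $d=\lceil C\gamma^{-2}\ln m\rceil$ and $p=p_{d+1}$. Split $x=x'+x''$ into the coordinates numbered at most $d$ and the rest. Let $\xi$ be a random linear functional on $E$ with $\xi(x)\sim\|Jx''\|\theta_p$. With independent copies $\xi_i$, put
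$$Px=(x',\xi_1(x),\dots,\xi_d(x)).$$
This map has at most $2d$ coordinates.

Normalize the sample, and let $W$ be the set of $z$ in its hull with $z'=0$. We need $Pz\ne0$ on $W$. There $\mathbb E|\xi(z)|\ge c_1\gamma$ for an absolute $c_1>0$. By the Hahn–Banach theorem in $L_1$, some random variable $u$ with $|u|\le1$ has $\mathbb E[u\xi(z)]\ge c_1\gamma$ on $W$. Let $(u_i,\xi_i)$ be independent copies of $(u,\xi)$. By convexity it suffices that, for each $j$,
$$\Big|\frac1d\sum_iu_i\xi_i(x_j)-\mathbb E[u\xi(x_j)]\Big|\le c_1\gamma/2 . \tag{3}$$

By Fourier inversion, the densities $f_p,f_2$ of $\theta_p,\theta_2$ differ by at most $C(2-p)$ everywhere. Their total variation distance is thus
$$\tau\le\int\min\{f_2,C(2-p)\}\le C2^{-d/2}.$$
Couple $\xi(x_j)$ with a centered Gaussian $\zeta$ of variance at most 8, so that they agree except with probability $\tau$. Both have bounded $L_{3/2}$ norm, so $\mathbb E|\xi(x_j)-\zeta|\le C\tau^{1/3}\le c_1\gamma/4$. The variable $u\zeta$ is subgaussian with an absolute constant. Hence (3) fails with probability at most $d\tau+2e^{-c\gamma^2d}\le1/(10m)$. □

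## 4 Bounding the Distortion

Let $g_j$ be independent standard Gaussians and $\epsilon_j$ independent signs. Write $\|Z\|_{L_2}=(\mathbb E\|Z\|^2)^{1/2}$. Let $T(n),U(n)\le\sqrt n$ be the least constants for which all $x_1,\dots,x_n\in X$ satisfy
$$U(n)^{-1}\Big(\sum\|x_j\|^2\Big)^{1/2}\le\Big\|\sum g_jx_j\Big\|_{L_2}\le T(n)\Big(\sum\|x_j\|^2\Big)^{1/2}.$$
The theorems of Kwapień and Tomczak-Jaegermann (see [8, (8) and (9)]) give
$$\Delta_X(n)\le2\pi\,T(n)U(n). \tag{4}$$
We use two facts from [15] freely. The median, mean and $L_2$ norm of a seminorm of a centered Gaussian vector agree up to absolute factors. Sign averages of a norm are at most $\sqrt{\pi/2}$ times the Gaussian ones.

For a random vector $Z$ with finitely many values, let $G_Z$ be the centered Gaussian vector with $\mathbb Ew(G_Z)^2=\mathbb Ew(Z)^2$ for all functionals $w$. With independent copies $Z_i$, put
$$\sigma(Z)=\sup_{\|w\|\le1}(\mathbb Ew(Z)^2)^{1/2},\qquad Y_r=\frac1{\sqrt r}\sum_{i\le r}\epsilon_iZ_i,\qquad a_Z(r)=\mathbb E\|Y_r\|.$$
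If $\sum\|x_j\|^2=1$ and $Z=x_j/\|x_j\|$ with probability $\|x_j\|^2$, then $G_Z\sim\sum g_jx_j$. In particular, we can make $\|Z\|$ constant without changing $G_Z$, $\sigma(Z)$ or $\|Z\|_{L_2}$, and without adding values.

### 4.1 Logarithmic dimension

Assume the hypothesis of theorem 1(a). A *gauge of rank at most $d$* is a function $|x|=\inf\{\lambda>0:Px\in\lambda Q\}$, where $P$ is linear and $Q\subset\mathbb R^d$ is compact, convex and symmetric. It is a seminorm on the subspace where it is finite. The first lemma turns separability into a gauge, using Barvinok's tensor power method [16].

**Lemma 3.** *Let $m$ be large enough in terms of $K$. Let $Y,Y'$ be random vectors in a finite dimensional $E\subseteq X$, and let $S\subset E$ have at most $m$ points. Some gauge of rank at most $2K\ln m$ satisfies $|x|\le\|x\|$ on $S$, and*
$$\Pr[\,|Y|>\|Y\|\,]\le4/\sqrt m,\qquad\Pr[\,|Y'|\ge c\|Y'\|\,]\ge3/4 .$$

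The central limit theorem acts quickly in low rank, so long sums are controlled by short ones. Let $\psi(N)=\lceil\ln^{14}N\rceil$.

**Lemma 4.** *Let $\|Z\|\le1$ and let $N$ be large enough in terms of $K$.*

*(a) If $Z$ has at most $N$ values, then $\|G_Z\|_{L_2}\le C(1+a_Z(\psi(N)))$.*

*(b) For any number of values, $a_Z(N)\le C(1+a_Z(\psi(N)))$.*

Part (a) gives $T(N)\le CT(\psi(N))$. Since $\psi(\psi(N))\le\log_2N$ for large $N$, iteration yields
$$T(n)\le C^{\log^*n}. \tag{5}$$

The next lemma is proved by embedding finite sets into $\ell_{4/3}$, in the spirit of [10].

**Lemma 5.** *Martingale differences $D_0,\dots,D_L$ in $X$ on a finite probability space, with $D_0$ constant, satisfy $\sum_l\|D_l\|_{L_2}^2\le C\|\sum_lD_l\|_{L_2}^2$.*

*Proof.* (of theorem 1(a)) Lemma 5 with $D_0=0$ and $D_l=\epsilon_lx_l$ gives $U(n)\le C$. Combine this with (4) and (5). □

### 4.2 The full Euclidean rate

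Now assume the hypothesis of theorem 2(a), which implies that of theorem 1(a). The dependence on $\gamma$ enters only through the next lemma. Its proof is a packing argument of the kind used for sparse recovery [18].

**Lemma 6.** *If $r$ is large enough in terms of $K$, $\|Z\|\le1$ and $\sigma(Z)\le r^{-10^4}$, then $a_Z(r)\le C$.*

To make $\sigma$ small we use a weak regularity lemma, modeled on [19].

**Lemma 7.** *Let $\|Z\|\le1$ on a finite probability space. There are successively finer partitions $\mathcal F_1,\mathcal F_2,\dots$, the first one trivial, such that $\mathcal F_s$ has at most $2^{Cs^4}$ cells and $\sigma(Z-\mathbb E[Z|\mathcal F_s])\le1/s$.*

*Proof.* (of theorem 2(a)) Let $f_k(N)=\alpha_k(\log_2N)^{2/3}$. We show by induction that there are numbers $1\le B_k\le C^k$ such that every $Z$ with at most $N$ values satisfies
$$\|G_Z\|_{L_2}\le B_k\big(\|Z\|_{L_2}+\sigma(Z)f_k(N)\big). \tag{6}$$
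This suffices. Indeed $\sigma(Z)\le\|Z\|_{L_2}$, and $f_k(n)\le3$ for $k=\alpha(n)$. So $T(n)\le4C^{\alpha(n)}$, and (4) applies with $U(n)\le C$.

*The case $k=1$.* For bounded $N$ use $T(N)\le\sqrt N$. For large $N$, make $\|Z\|$ constant and scale so that the bracket in (6) equals 1. Let $r=\psi(\psi(\psi(N)))$. This is polynomial in $\ln\ln\ln N$, so $\sigma(Z)\le1/f_1(N)\le r^{-10^4}$. Apply lemma 4(a) once, lemma 4(b) twice, and then lemma 6.

*From $k$ to $k+1$: splitting.* Assume $\|Z\|=1$, and take the values of $Z$ as the probability space. Let $s_l=A_{k+1}(l)$ and $L=\alpha_{k+1}(N)$. Then $s_l=A_k(s_{l-1})$, $s_l\ge2^l$ and $N\le s_L$. Let $D_0=\mathbb EZ,D_1,\dots,D_L$ be the differences of the martingale
$$\mathbb E[Z|\mathcal F_{s_0}],\ \dots,\ \mathbb E[Z|\mathcal F_{s_{L-1}}],\ Z .$$
For every $w$ the variables $w(D_l)$ are orthogonal. Hence $\sigma(D_l)\le\sigma(Z)$, and $G_Z$ is distributed as a sum of independent vectors $G_l\sim G_{D_l}$.

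For $l\ge1$, $D_l$ has at most $2^{Cs_l^4}$ values and $\sigma(D_l)\le1/s_{l-1}$. Moreover $\alpha_k(CA_k(s)^4)\le C's$ with $C'$ independent of $k$. This is immediate for $k=1$, and follows from $A_k(s+1)\ge2^{A_k(s)}$ for $k\ge2$. So (6) gives
$$\|G_l\|_{L_2}\le CB_k\big(\|D_l\|_{L_2}+s_{l-1}^{-1/3}\big).$$
Also $\|G_0\|_{L_2}\le1$. By lemma 5,
$$H:=\Big(\sum_l\|G_l\|_{L_2}^2\Big)^{1/2}\le CB_k .$$

*From $k$ to $k+1$: recombining.* Let $R=L+1$, and take independent copies $G_l^1,\dots,G_l^R$ of each $G_l$. Then $G_Z\sim R^{-1/2}\sum_{i,l}\epsilon_{il}G_l^i$. Chevet's inequality [15] states that
$$\Big\|\sup_{\|w\|\le1}\Big(\sum_{i\le R}w(G_l^i)^2\Big)^{1/2}\Big\|_{L_2}\le C\big(\sqrt R\,\sigma(D_l)+\|G_l\|_{L_2}\big).$$
So $\hat\sigma^2=\sup_{\|w\|\le1}R^{-1}\sum_{i,l}w(G_l^i)^2$ has mean at most $C(R\sigma(Z)^2+H^2/R)$.

Condition on the $R^2$ vectors $G_l^i$, replace the signs by Gaussians, and apply the case $k=1$ of (6). Averaging gives
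$$\|G_Z\|_{L_2}\le C\Big(H+f_1(R^2)\big(\sqrt R\,\sigma(Z)+H/\sqrt R\big)\Big)\le C\big(H+R^{2/3}\sigma(Z)\big).$$
Finally $R\le\alpha_{k+1}(\log_2N)+2$. Thus (6) holds with $B_{k+1}=CB_k$. □

## 5 Discussion

The projection guarantee behind the wrapper of [1] does not force a norm to be equivalent to a Euclidean one. It does force the distortion to grow extremely slowly, at a rate that is sensitive to the dependence on the margin. The Orlicz norm exceeds the Euclidean dimension only by the factor $2^{\log^*(1/\gamma)}$. By theorem 2(a), no choice of projection can reduce that factor to a constant.

Our bounds are sharp up to the constant in the exponent, which we have not determined. The constants are large, and the results are structural rather than practical. Theorem 3 is sharp when the target may be any normed space, and our example maps into $\ell_1^d$. If the target must be a subspace of $X$, as in [8], the extremal rate remains between $2^{\Omega(\alpha(n))}$ and $2^{O(\log^*n)}$.

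## A Supplementary Material

*Proof.* of lemma 1

Let $a_\beta$ be the values of the copies, and put $\Sigma=\sum_\beta\min\{a_\beta^2,1\}$. By (1), low levels have $\lambda_i\ge1$, so $\lceil\lambda_i\rceil\le2\lambda_i$. Hence $\mathbb E\Sigma\le2d\sum_kM(x_k)=2d$.

The weights $v_i$ of the skipped levels sum to at most $V_{4^d}\le CV_{\lfloor\log_8d\rfloor}$. So for every $j$, the levels $i\le j$ that are used have total weight at least $cV_j$. By (2), $\mathbb E\Sigma\ge cd$.

The expected number of high copies with $|a_\beta|>1$ is at most $\frac43dv_{4^d}\sum_kx_k^2\le Ce^{-cd}$. Together with Chernoff's bound, this shows that except with probability $Ce^{-cd}$ there is no such copy and $cd\le\Sigma\le4d$. Fix such copies. Only the signs and rows remain random.

*The lower bound.* We have $\int_0^1(1-\cos\tau a)\,d\tau\ge\min\{a^2,1\}/7$. So for some $\tau\in[0,1]$, every row $i$ satisfies
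$$\mathbb E\cos(\tau(Px)_i)=\prod_\beta\Big(1-\frac{1-\cos\tau a_\beta}{d}\Big)\le e^{-\Sigma/(7d)}.$$
Since $1-\cos\tau y\le2\min\{|y|,1\}$, the sum $\sum_i\min\{|(Px)_i|,1\}$ has mean at least $cd$. Changing the sign and row of copy $\beta$ changes it by at most $2\min\{|a_\beta|,1\}$. McDiarmid's inequality gives the lower bound in (a).

*Part (b).* Copies with $|a_\beta|>2^q$ are low. Their absolute values sum to at most
$$\sum_k\ \sum_{i:\,2^i|x_k|>2^q}2d\,2^{-i}|x_k|\le4d2^{-q}.$$
The squares of the other values sum to
$$b^2\le\Sigma+2d\sum_kx_k^2V_{j(x_k)+q}\le8dV_q .$$
Let $y$ be their contribution to $Px$, and let $f(y)=\min_{y=y'+y''}(\|y'\|_1+\sqrt\kappa\|y''\|_2)$. As $\mathbb E\|y\|_2^2=b^2$, we have $\mathbb Ef(y)\le\sqrt\kappa\,b$. Copy $\beta$ changes $f$ by at most $2|a_\beta|$. By McDiarmid's inequality, $f(y)\le2\sqrt\kappa\,b$ except with probability $e^{-\kappa/2}$. This proves (b). Taking $q=0$ and $\kappa=d$ gives the upper bound in (a). □

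*Proof.* of lemma 2

*Distortion.* By induction, a subtree of height $L$ supports a vector with $\|x\|_2=1$ and $\|x\|=2^L$: add such vectors for the children of its root $t$ and divide by $\sqrt{n_t}$. Averaging over signs, as for theorem 1(b), shows that the $L$'th tree has distortion at least $2^L$.

Let $\phi_L(t)$ be the first number after a subtree of height $L$ with root $t$. Then $\phi_0(t)=t+1$, and $\phi_{L+1}(t)$ is the $n_t$-fold iterate of $\phi_L$ at $t+1$. For $t\ge5$ we have $n_t+t\le A_3(t-1)$. So if $\phi_L\le A_k$, then
$$\phi_{L+1}(t)\le A_{k+1}(n_t+t)\le A_{k+1}(A_{k+2}(t-1))=A_{k+2}(t).$$
Thus $\phi_L\le A_{2L+1}$, and the first $L$ trees have at most $A_{2L+2}(L+3)$ nodes. Since $A_k(s+1)\le A_{k+1}(s)$ for $s\ge3$, this is at most $A_{3L+2}(3)$. The bound on $\Delta_X$ follows.

*Embedding.* The nodes above $d$ form disjoint complete subtrees. Let $b_1,b_2,\dots$ be the values of their roots, in order, and let $b$ be the $\ell_2$ norm of this list. All exponents are at most 2, so $\|x\|\ge b$.

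The only other nodes with nonzero value are $d$ and its ancestors, which form a path. Consider a node $t$ on it, and let $a$ be the value of its child on the path ($a=0$ if $t=d$). The value of $t$ is at most $2^{2^{-t}}(a^2+4\sum b_i^2)^{1/2}$, where the sum is over its children above $d$. Multiplying these factors along the path gives $\|x\|\le3b$.

Let $q_i$ be the exponent $p_t$ of the $i$'th root, and define $N_i=(b_i^{q_i}+N_{i+1}^{q_i})^{1/q_i}$, with $N_i=0$ beyond the leaves in question. Comparing each step with $\ell_2$ gives $b\le N_1\le2b$. The norm $N_1$ is a nested sum whose exponents increase inwards from $p_{d+1}$. Now $L_{p'}$ embeds isometrically in $L_p$ for $1\le p\le p'\le2$, and an $\ell_p$ sum of subspaces of $L_p$ is a subspace of $L_p$. So $N_1$ embeds isometrically in $L_{p_{d+1}}$. □

*Proof.* of lemma 3

Write $\hat x=x/\|x\|$ and $\hat0=0$. Let $P$ be the random map for $4m$ points and margin ratio $1/3$. It has $d\le2K\ln m$ coordinates. Draw independent copies $Y_0,\dots,Y_m$ of $Y$. Let $Q_0$ be the convex hull of the points $\pm P\hat z$, for $z\in S\cup\{Y_1,\dots,Y_m\}$.

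For $x\ne0$, the points $\hat x\pm\hat z/2$, labeled positively, have margin ratio at least $1/3$. If they stay separable, then $P\hat x\notin Q_0/2$. So the event that $Y'\neq0$ and $P\hat Y'\in Q_0/2$ has probability at most $1/10$.

Let $t=\lfloor\eta\ln m\rfloor$. If $\eta$ is small in terms of $K$, the homogeneous polynomials of degree $t$ on $\mathbb R^d$ have dimension
$$D\le(e(d+t)/t)^t\le m^{1/4}.$$
Their values at $P\hat Y_0,\dots,P\hat Y_m$ form a subspace of $\mathbb R^{m+1}$. Its orthogonal projector $\Pi$ has trace at most $D$. By exchangeability, $\Pr[\Pi_{00}>1/2]\le2/\sqrt m$.

If $\Pi_{00}\le1/2$, every $f$ in this subspace satisfies $f_0^2\le\sum_{i\ge1}f_i^2$. For the polynomial $(u\cdot y)^t$ this gives
$$|u\cdot P\hat Y_0|\le m^{1/(2t)}\max_{i\ge1}|u\cdot P\hat Y_i|\quad\text{for all }u.$$
Hence $P\hat Y_0\in Q:=e^{1/\eta}Q_0$.

By Markov's inequality we can fix $P,Y_1,\dots,Y_m$ so that the two conditional failure probabilities are at most $1/4$ and $4/\sqrt m$. Take the gauge defined by $P$ and $Q$. □

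*Proof.* of lemma 4

(a) Let $r=\psi(N)$ and $G=G_Z$. Apply lemma 3 with $m=N^{10}$, $Y=Y_r$ and $Y'=G$. Take for $S$ the set of values of $Z$, and for $E$ its span. We get a finite seminorm of rank at most $d=\lceil20K\ln N\rceil$ with $|Z|\le1$. Since $|Y_r|\le\sqrt r$ always,
$$\mathbb E|Y_r|\le a_Z(r)+1,\qquad\|G\|_{L_2}\le C\,\mathbb E|G| .$$

Choose at most $5^d$ functionals $u$ with $|x|/2\le\max_uu(x)\le|x|$. Put $F(x)=\beta^{-1}\ln\sum_ue^{\beta u(x)}$ with $\beta=2d^2$. Then $|x|/2\le F(x)\le|x|+1/d$. The third derivative of $F$ in direction $y$ is $\beta^2$ times a third central moment of the numbers $u(y)$, so its absolute value is at most $2\beta^2|y|^3$. Each $u(G)$ has variance at most 1, so $\mathbb E|G|^3\le Cd^{3/2}$.

Replace the terms $\epsilon_iZ_i$ of $Y_r$, one at a time, by independent copies of $G$. The first two moments match, so Taylor's formula gives $|\mathbb EF(G)-\mathbb EF(Y_r)|\le Cd^{11/2}/\sqrt r\le1/d$. Therefore
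$$\mathbb E|G|\le2\mathbb E|Y_r|+4/d,\qquad\mathbb E|Y_r|\le2\mathbb E|G|+4/d . \tag{7}$$
The first inequality proves (a).

(b) Condition on $Z_1,\dots,Z_N$, and let $Z'$ be a uniformly chosen one of them. The conditional mean of $\|Y_N\|$ is at most $C\|G_{Z'}\|_{L_2}\le C(1+a_{Z'}(r))$. Now $r$ uniform indices are distinct except with probability $r^2/N$. So $\mathbb Ea_{Z'}(r)\le a_Z(r)+r^{5/2}/N\le a_Z(r)+1$. □

*Proof.* of lemma 5

Let $p=4/3$. The inequality holds in $\ell_p$, which is 2-uniformly convex [17]. So it suffices to find, for each finite set $S$ of unit vectors, a linear map $J$ from its span to $\ell_p$ with $1\le\|Jx\|_p\le C$ on $S$.

By (5), $T(n)\le Cn^{1/10}$. Sorting vectors by decreasing norm and grouping them in blocks of sizes $2^i$ gives
$$\mathbb E\Big\|\sum\epsilon_jx_j\Big\|\le C\sum_i2^{i(1/10+1/2-2/3)}\Big(\sum\|x_j\|^{3/2}\Big)^{2/3}.$$
So $X$ has type $3/2$. It therefore has stable type $p$ [15, chapter 9]: for independent copies $\theta^j$ of $\theta_p$, we have $\mathbb E\|\sum\theta^jx_j\|\le C(\sum\|x_j\|^p)^{1/p}$.

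As $J$ varies, the vectors $(\|Jx\|_p^p)_{x\in S}$ form a convex cone. Suppose it misses the open box $(1,B)^S$. Take a separating functional, split it into its positive and negative parts, and enlarge the positive part slightly. This gives probability measures $\mu,\nu$ on $S$, with $\mu$ of full support, such that
$$\mathbb E_\nu\|Jx\|_p^p\le(2/B)\,\mathbb E_\mu\|Jx\|_p^p\quad\text{for all }J. \tag{8}$$

Apply lemma 3 with a large constant $m$, no fixed points, $Y=\sum_x\mu(x)^{1/p}\theta^xx$ and $Y'\sim\nu$. Then $|Y|\le C$ with probability at least $1/2$. Since $Y$ has a density on the span of $S$, the gauge is finite there. Its rank is bounded, so some $J$ with boundedly many coordinates $J_i$ satisfies $|x|\le\|Jx\|_p\le C|x|$.

Each $J_iY$ is distributed as $(\mathbb E_\mu|J_ix|^p)^{1/p}\theta_p$, and is at most $C$ in absolute value with probability at least $1/2$. Hence $\mathbb E_\mu\|Jx\|_p^p\le C$. On the other hand $\mathbb E_\nu\|Jx\|_p^p\ge c$. So (8) forces $B\le C$, and for larger $B$ the cone meets the box. □

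*Proof.* of lemma 6

Let $m=r^{10^4}$ and draw $Z_1,\dots,Z_m$. For $I\subseteq[m]$ put $\rho(I)=\sup_{\|w\|\le1}\sum_{i\in I}|w(Z_i)|$. Symmetrization, contraction [15] and (5) give
$$\mathbb E\rho([m])\le m\sigma(Z)+4\,\mathbb E\Big\|\sum\epsilon_iZ_i\Big\|\le Cm^{3/5}.$$
So the event $\Omega=\{\rho([m])\le m^{3/4}\}$ fails with probability at most $1/r$.

Let $\Lambda$ be a large constant, $k\le r$ and $\Lambda/\sqrt k\le\gamma\le1$. Call a $k$-set $I$ *$\gamma$-critical* if
$$\rho(I)\ge\gamma k\qquad\text{and}\qquad\rho(J)\le2\gamma\sqrt{k|J|}\ \text{ for all }J\subseteq I.$$
We claim that on $\Omega$, at most an $r^{-5k}$ fraction of the $k$-subsets of $[m]$ are critical.

*A sample for each critical set.* Let $w_I$ attain $\rho(I)$. Choose signs so that $z_I=k^{-1}\sum_{i\in I}\pm Z_i$ has $w_I(z_I)\ge\gamma$. Put $b_i=\max\{1/4,\,2|w_I(Z_i)|/\gamma\}$. The $2m$ points $z_I\pm Z_i/b_i$ have norm at most 5, and $w_I$ is at least $\gamma/2$ on them. Their margin ratio is thus at least $\gamma/10$.

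By averaging, a single map $P$ into dimension $d\le200K\Lambda^{-2}k\ln m$ keeps these samples separable for at least half of the critical sets. Call those sets *good*. For good $I$ there is $u$ with $u\cdot Pz_I=1$ and $|u\cdot PZ_i|\le b_i$ for all $i$.

*Packing.* Let $Q$ be the convex hull of the points $\pm Pz_{I'}$ over critical $I'$. Since $\rho(I')\le2\gamma k$, we have $|u\cdot y|\le5$ on $Q$. The set $B_I=\{i:b_i>1/4\}$ has at most $8m^{3/4}/\gamma\le m^{4/5}$ elements. If $I'$ is critical and $|I'\cap B_I|\le k/256$, then
$$|u\cdot Pz_{I'}|\le\frac14+\frac{2\rho(I'\cap B_I)}{\gamma k}\le\frac12 .$$
In that case $Pz_I$ and $Pz_{I'}$ are at distance at least $1/10$ in the norm with unit ball $Q$.

Cover $Q$ by $51^d$ balls of radius $1/25$ in this norm. If a ball contains $Pz_I$ for a good $I$, then every critical $I'$ represented in it has $|I'\cap B_I|>k/256$. Such sets form at most a $2^km^{-k/1280}\le2^kr^{-7k}$ fraction of all $k$-sets. Choose $\Lambda$ so that $51^d\le r^k$. The critical fraction is then at most $2r^k2^kr^{-7k}\le r^{-5k}$, as claimed.

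*Conclusion.* The event $\Omega$ is invariant under permutations. So a fixed $k$-set is critical, with $\Omega$ holding, with probability at most $r^{-5k}$. Take a union bound over the subsets of $[r]$ and the at most $r$ admissible powers of two $\gamma$. Except with probability $2/r$, no subset of $[r]$ is critical for any such $\gamma$.

Let $I\subseteq[r]$ maximize $\rho(I)/\sqrt{|I|}$. If the maximum exceeded $2\Lambda$, then $I$ would be critical for the power of two with $\gamma\le\rho(I)/|I|<2\gamma$. So $\|Y_r\|\le\rho([r])/\sqrt r\le2\Lambda$ except with probability $2/r$. Since $\|Y_r\|\le\sqrt r$ always, $a_Z(r)\le2\Lambda+1$. □

*Proof.* of lemma 7

We obtain $\mathcal F_s$ by refining $\mathcal F_{s-1}$. Let $R$ be $Z$ minus its current conditional expectation. As long as some $w$ with $\|w\|\le1$ has $\mathbb Ew(R)^2>s^{-2}$, split every cell in two by the sign of $w(R)$. Since $|w(R)|\le2$, the resulting martingale increment $D$ satisfies
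$$\mathbb E\|D\|\ge\mathbb E[w(D)\operatorname{sign}w(R)]=\mathbb E|w(R)|\ge1/(2s^2).$$
By lemma 5, at most $Cs^4$ splits occur up to and including stage $s$. □

*Proof.* of theorem 3

The last assertion follows from lemma 1(a) and a union bound, with the seminorm $\|Px\|_1/(16d)$.

For the upper bound, we first recover lemma 3 when $m\ge(\dim E)^{10}$. Apply the hypothesis to $S$, a basis of $E$, and $m$ independent copies each of $Y$ and $Y'$. This gives a seminorm of rank at most $2K\ln m$.

Let $t$ and $D\le m^{1/4}$ be as in the proof of lemma 3. Among the $t$'th tensor powers of the functionals in the dual unit ball, choose a basis of maximal determinant. Every other such power has coefficients at most 1 in absolute value in this basis. So the seminorm is within a factor $D^{1/t}\le C$ of $|x|:=\max_j|w_j(x)|$, where the $w_j$ are the chosen functionals. Thus $c\|x\|\le|x|\le\|x\|$ on $S$ and on all the copies.

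The sublevel sets of all seminorms of this form are intersections of $2m^{1/4}$ halfspaces in $E$. They form a class of VC dimension $v=O(m^{0.35}\ln m)$. With probability above $3/4$, $m$ independent points meet every set of measure at least $Cv\ln m/m$ in a class of VC dimension $v$ [20]. Apply this to $\hat Y$ with the complements of these sets, and to $\hat Y'$ with the sets themselves, less the origin. Both probability bounds of lemma 3 follow. The proof of lemma 4 uses only this case, so (5) holds.

It remains to bound $U$. Let $Z$ have at most $N$ values, all of norm 1, and let $r=\psi(N)$. Use the gauge above with $m=N^{10}$, $S$ the values of $Z$, $Y=G_Z$ and $Y'=r^{-1/2}\sum_{i\le r}g_iZ_i$. Let $d$ be as in lemma 4. We have three estimates.

- Comparing medians gives $\mathbb E|G_Z|\le C\|G_Z\|_{L_2}$.
- Given the $Z_i$, the median of $\|Y'\|$ is at least $c/U(r)$. Hence $\mathbb E|Y'|\ge c/U(r)$.
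- Since $|Z|\ge c$, some coordinate functional $u$ of an Auerbach basis has $\mathbb E|u(Z)|\ge c/d$. Hence $\mathbb E|G_Z|\ge c/d$.

The proof of (7) applies unchanged with $Y'$ in place of $Y_r$. So $\mathbb E|Y'|\le2\mathbb E|G_Z|+4/d\le C\,\mathbb E|G_Z|$. Together these give $U(N)\le CU(\psi(N))$ for large $N$. As in (5), $U(n)\le C^{\log^*n}$, and (4) completes the proof. □
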